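# Multiple Element Error Correction in a Euclidean Distance Matrix: the Sharp Threshold for the $\ell_1$ Nearest EDM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Euclidean distance matrix, **EDM**, of $n$ points has $k$ corrupted distances. The positions of the errors, their sizes, their number and the embedding dimension $d$ are all unknown. We determine when the nearest EDM in the entrywise $\ell_1$ norm is exactly the uncorrupted matrix. For Gaussian points and randomly placed errors of arbitrary size, we find the sharp threshold for every $1\le k=o(n^2)$. It is expressed through the dimension $r=n-1-d$ of the Gale space. For one error the threshold is $r=4\ln n$. For $k\gg\ln n$ errors it is $r=\sqrt{8k\ln(n^2/k)}$. A single formula covers these cases and the range between them. Thus exact correction by a semidefinite program does not need low rank: it works when $d=n-o(n)$. In the many-error range, the number of errors corrected is within a factor $8\ln(n/r)$ of an upper bound that holds for every method.

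## 1 Introduction

Alfakih, Jung, Wolkowicz and Xu [1] correct one wrong element of an EDM of known embedding dimension, using facial reduction and Gale transforms on small principal blocks. They also examine the most natural convex method, projection onto the EDM cone in the Frobenius norm. They show that it fails except in a degenerate case. Two questions follow. Can some nearest EDM problem correct errors exactly? If so, how many errors, and in which embedding dimensions?

We answer both for the $\ell_1$ norm and random configurations. A Gale matrix $N$ of the true EDM $\hat D$ satisfies $N^T\hat DN=0$. So $N$ acts as a parity check matrix, with $r(r+1)/2$ checks. The decoder does not know $N$. However, every EDM $X$ satisfies $N^TXN\preceq0$, so the cone constraint enforces one side of these unknown checks. We show that this is enough to correct
$$k=(1+o(1))\,\frac{r^2}{16\ln(n/r)}$$
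errors when $\ln n\ll r\ll n$, and no more. For example, at embedding dimension $n-n^{3/4}$ the number is $(1+o(1))\,n^{3/2}/(4\ln n)$. In this range, with high probability every principal block of order $d+2$ is corrupted.

### 1.1 Related Literature

The $\ell_1$ fit over the EDM cone appears in [6, 8]. In the worst case, correction is NP-hard, and it can be done in time $(dk)^{O(d+k)}+n^{O(1)}$ [5]. The recovery guarantees for distance data in [12, 17] concern incoherent configurations of low dimension. The robust PCA theorem of [7] allows rank $O(n/\ln^2n)$. Sharp bounds for convex demixing are given in [18], in a model where the sparse part is randomly rotated. That semidefiniteness can replace a trace penalty is known from phase retrieval, e.g., [15].

Two lines of work are closest to ours. In minimum trace factor analysis [21], a semidefinite matrix of corank $r$ is corrupted at *known* positions, namely its $n$ diagonal elements. The threshold $n=r^2/4$ is the ellipsoid fitting conjecture, recently proved in [11, 16, 19]. In [10], a matrix $E$ with at most $\Delta$ nonzeros in each row and column is recovered from $N^TEN$. There $N$ is a *known* sparse random matrix with $O(\sqrt{\Delta n}\ln n)$ columns. In our problem both the positions and $N$ are unknown. We use none of these results.

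For many errors, our threshold has the form suggested by equating $r^2/4$, the statistical dimension of the semidefinite cone [2], with the number $2k\ln(n^2/k)$ of Gaussian measurements needed in compressed sensing [13]. That heuristic does not give the threshold for few errors.

Our proofs adapt the golfing scheme of Gross [14] and the moment comparison method of Bandeira and van Handel [4].

### 1.2 Outline and Main Results

Section 2 gives the model, the optimality conditions, and the main results. These are Theorem 2.3 for random error positions and Theorem 2.5 for fixed ones. Section 3 constructs exposing vectors with prescribed elements. Its conclusion, Theorem 3.6, turns an approximate optimality certificate into an exact one. Section 4 proves success above the threshold. Section 5 proves failure below it and completes the proof of Theorem 2.3. Section 6 concludes.

## 2 Problem Description, Gale Matrices, Main Theorems

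Let $e$ be the vector of ones, $J=I-ee^T/n$, and $\mathcal K(G)=\operatorname{diag}(G)e^T+e\operatorname{diag}(G)^T-2G$. The EDM cone is $\mathcal E^n=\{\mathcal K(G):G\succeq0\}$. Let $\hat D=\mathcal K(PP^T)$ have embedding dimension $d$. Its *Gale space* is $\operatorname{null}([P\ e]^T)$, of dimension $r=n-1-d$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|_1$, $|\cdot|_\infty$ for the entrywise norms. For $U\subseteq[n]^2$, the matrix $M_U$ agrees with $M$ on $U$ and is zero elsewhere, and $\mathbb R^U$ is the space of such matrices. The rows of $Z$ are $z_i^T$, the submatrix with rows in $V$ is $Z[V]$, and $\bar Z=JZ$. A *hollow* matrix has zero diagonal. A *Gaussian matrix* has independent $N(0,1)$ elements.

Throughout, $n$ is large, $C,c>0$ are constants that may change between occurrences, and *whp* means with probability tending to one. We set
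$$\Lambda=\ln(n^2/k),\qquad L=1+\ln(n/r),\qquad \sigma(M)=\frac{\|M\|_F}{r}+\frac{\|M\|}{\sqrt r}.$$

### 2.1 Main Problem and Model

**Problem 2.1.** The data are $D=\hat D+E$, with $\hat D\in\mathcal E^n$ and $E$ hollow and symmetric. Let $S=\operatorname{sign}(E)$, and let $T$ be its support, $|T|=2k$. Decide whether $\hat D$ solves the semidefinite program
$$\min\{|X-D|_1: X\in\mathcal E^n\}.\tag{2.1}$$

We say (2.1) *succeeds* if $\hat D$ is the unique optimum for every $E$ with signs $S$. We say it *fails* if $\hat D$ is not an optimum for any such $E$. So the sizes of the errors may depend on $\hat D$.

**Assumption 2.2.** The Gale space is a uniformly distributed $r$-dimensional subspace of $e^\perp$, independent of $S$.

We assume this throughout. It holds for independent points from any nondegenerate normal distribution on $\mathbb R^d$, however ill conditioned. A *random pattern* is $S=(S_0)_T$. Here $S_0$ is any fixed hollow symmetric matrix with $\pm1$ off the diagonal, and the $k$ pairs of $T$ are chosen uniformly. For instance, all errors may be positive.

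Let $x_a,y_a$ be independent standard normal vectors in $\mathbb R^r$. Define
$$h(w)=\max_{0\le\varphi<1}\Big\{\varphi w+\tfrac12\ln(1-\varphi^2)\Big\},\qquad 
\Sigma=\frac1{2k}\sum_{a=1}^k(x_ay_a^T+y_ax_a^T),\qquad \mathcal I(r,k)=\mathbb E\operatorname{tr}h(\Sigma).$$

**Theorem 2.3.** *Let $S$ be a random pattern with $1\le k=o(n^2)$, and fix $\epsilon\in(0,1)$.*

1. *If $\mathcal I(r,k)\ge(1+\epsilon)\Lambda$, then (2.1) succeeds whp.*
2. *If $\mathcal I(r,k)\le(1-\epsilon)\Lambda$, then (2.1) fails whp.*

*In particular, the sharp threshold for $r$ is $4\ln n$ when $k=o(\ln n)$. It is $r_*:=\sqrt{8k\Lambda}$ when $k/\ln n\to\infty$.*

With many errors, the positions need not be random.

**Definition 2.4.** A sequence of patterns $S$ with $k=o(n^2)$ is *diffuse* if there are hollow symmetric matrices $R$ with
$$R_T=S,\qquad |R-S|_\infty\to0,\qquad\|R-S\|_F^2=o(k),\qquad\|R\|^4\Lambda=o(k).$$

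For example, patterns with at most $\Delta$ errors per row and $\Delta^4\Lambda=o(k)$ are diffuse, with $R=S$.

**Theorem 2.5.** *For diffuse patterns, (2.1) succeeds whp if $r\ge(1+\epsilon)r_*$, and fails whp if $r\le(1-\epsilon)r_*$.*

**Remark 2.6.** The EDMs of embedding dimension $d$ form a manifold of codimension $r(r+1)/2$ in the hollow symmetric matrices. So if $k>r(r+1)/2$, the clean distances do not determine a generic $\hat D$, even when $T$ and $d$ are known.

### 2.2 Optimality Conditions and Exposing Vectors

A *certificate in $Z$* is a matrix $\Psi\succeq0$ such that $\Omega=Z\Psi Z^T$ satisfies $\Omega_T=S$ and $|\Omega_{ij}|\le1$ for $i\ne j$. It is *strict* if, in addition:

- $\Psi\succ0$;
- $|\Omega_{ij}|<1$ for all $i\neq j$ with $(i,j)\notin T$;
- $H\mapsto Z^THZ$ is one-to-one on $\mathbb R^T$.

When the columns of $Z$ lie in the Gale space, $\Omega$ is an exposing vector for the Gram matrix, i.e., a semidefinite stress matrix [9]. The next lemma is standard duality.

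**Lemma 2.7.** *If $\operatorname{range}Z$ lies in the Gale space and there is a strict certificate in $Z$, then (2.1) succeeds. If $\operatorname{range}Z$ contains the Gale space and there is no certificate in $Z$, then (2.1) fails.*

*Proof.* For the first claim, let $X\in\mathcal E^n$ and $H=X-\hat D$. Then $Z^THZ\preceq0$, and
$$|X-D|_1-|E|_1\ \ge\ -\langle S,H\rangle+|H_{T^c}|_1\ \ge\ -\langle\Psi,Z^THZ\rangle+\sum_{(i,j)\notin T,\ i\neq j}(1-|\Omega_{ij}|)|H_{ij}|.$$
The right side is positive unless $H\in\mathbb R^T$ and $Z^THZ=0$, which forces $H=0$.

For the second claim, suppose $\hat D$ is optimal. The subdifferential sum rule gives a hollow symmetric $Y$ with $Y_T=S$, $|Y|_\infty\le1$, and $\langle Y,X-\hat D\rangle\le0$ on $\mathcal E^n$. As $\mathcal E^n$ is a cone, $\langle Y,\hat D\rangle=0$ and $\Omega:=-\frac12\mathcal K^*(Y)=Y-\operatorname{Diag}(Ye)\succeq0$. Also $\Omega e=0$ and $\langle\Omega,PP^T\rangle=0$. So the range of $\Omega$ lies in the Gale space, and $\Omega=Z\Psi Z^T$ for a certificate $\Psi$. ∎

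By rotation invariance, we may take the Gale space to be $\operatorname{range}\bar Z$ with $Z$ Gaussian $n\times r$. We may also take it to be $e^\perp\cap\operatorname{range}Z$ with $Z$ Gaussian $n\times(r+1)$. Thus, to prove success, we may use $\bar Z$ with any number of columns up to $r$. To prove failure, we may use an uncentered $Z$ with any number of columns above $r$. To handle centering we use
$$M-JMJ=ue^T+e\tilde u^T,\qquad\|u\|\le\|Me\|/n,\quad\|\tilde u\|=\|M^Te\|/n.\tag{2.2}$$

### 2.3 Results on Gaussian Matrices

Let $G,G'$ be independent Gaussian matrices. For a map $F$, let $\|\partial F\|$ be the norm of its derivative, with Frobenius norms on both sides. We use the usual Gaussian concentration and singular value bounds [22], and the following facts.

**(G1)** (Chevet's inequality and concentration [22].) With probability at least $1-\exp(-t^2/2)$,
$$\|AGB\|\le\|A\|_F\|B\|+\|A\|\|B\|_F+t\|A\|\|B\|.$$

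**(G2)** (Maurey–Pisier [20].) Let $F$ be locally Lipschitz with derivative of polynomial growth, and let $\chi$ be convex. Then $\mathbb E\chi(F(G)-\mathbb EF)\le\mathbb E\chi(\frac\pi2\,\partial F(G)[G'])$.

**(G3)** The mean of a convex function of a centered normal vector is monotone in the covariance, by Jensen's inequality.

**(G4)** ([4, Section 3].) Let $F$ be $n\times n$ with centered elements that are independent, or independent up to symmetry. Suppose the variances in each row and column sum to at most $s^2$. Suppose the elements are all bounded by $a$, or are all normal with variance at most $a^2$. Then $\mathbb P(\|F\|>Cs+ta)\le2n\exp(-ct^2)$.

Let $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$, applied entrywise. For standard normal $g$ we have $\mathbb E\eta_t(g)^2\le\exp(-t^2/2)$. Truncating at $C\sqrt{\ln n}$ and using (G4) gives, for every $U\subseteq[n]^2$,
$$\mathbb E\|\eta_t(G)_U\|^2\le C\big(n\exp(-t^2/2)+\ln^2n\big).\tag{2.3}$$

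Let $X,Y$ be independent Gaussian matrices with at most $r$ columns, and let $W=X^TMY$. Two uses of (G1) give
$$\big\|\,\|W\|+\sqrt r\,\|\partial W\|\,\big\|_{L^p}\le Cr^{3/2}\sigma(M),\qquad p=O(r).\tag{2.4}$$
By (G2), this also holds for $W=X^TMX$ when $\operatorname{tr}M=0$.

The function $h$ vanishes for $w\le0$. For $w\geq0$, the maximizer $\varphi=h'(w)$ solves $w=\varphi/(1-\varphi^2)$. So $h'$ is nondecreasing and 1-Lipschitz, and it is concave on $[0,\infty)$. For $w\ge0$,
$$\tfrac12w^2-2w^4\le h(w)\le\min\{w,\tfrac12w^2\},\qquad\varphi^2\le\varphi w\le2h(w),\qquad\varphi^2(w+1)\le2\varphi w-h(w).\tag{2.5}$$
The last inequality rearranges to $\varphi^2+\frac12\ln(1-\varphi^2)\le\varphi^2/(1+\varphi)$, whose left side is at most $\varphi^2/2$.

**Lemma 2.8.** *$\mathcal I(r,k)$ is nondecreasing in $r$. For every $\varphi\in(0,1)$,*
$$\tfrac\varphi2(r-k)+\tfrac k2\ln(1-\varphi^2)\le\mathcal I(r,k)\le\tfrac r2 .\tag{2.6}$$
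*If $r\to\infty$ and $r=o(k)$, then $\mathcal I(r,k)\sim r^2/(8k)$.*

*Proof.* Monotonicity follows from eigenvalue interlacing. Put $u_a=(x_a+y_a)/\sqrt2$ and $v_a=(x_a-y_a)/\sqrt2$, so that
$$\Sigma=\frac1{2k}\sum_a(u_au_a^T-v_av_a^T).\tag{2.7}$$
Then $\mathcal I\le\mathbb E\operatorname{tr}\Sigma_+\le r/2$. The lower bound is trivial for $k>r$. Otherwise, compress $\Sigma$ to the span of the $u_a$. This shows that its $k$ largest eigenvalues have expected sum at least $(r-k)/2$, and (2.6) follows.

Since $\Sigma$ and $-\Sigma$ have the same law, $\frac12\mathbb E\|\Sigma_+\|_F^2=r(r+1)/(8k)$. For $r\le k$, (2.4) gives $\mathbb E\operatorname{tr}\Sigma^4=O(r^3/k^2)$. Now use (2.5). ∎

## 3 Exposing Vectors with Prescribed Elements

In this section $\ln n\le r\le n$ and $q=11\ln n$. The set $T$ is fixed, symmetric and off the diagonal. Its *width* $b$ is the least integer such that $|T|\le b^2$ and each row has at most $b$ elements of $T$. We assume $b\le r$.

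### 3.1 Conditioning on the Corrupted Positions

**Lemma 3.1.**

1. *Let $Z$ be Gaussian with at most $r$ columns, and $A\in\{I,J\}$. The norm of the map $H\mapsto Z^TAHAZ$ on $\mathbb R^T$ is at most $Cr$ in $L^{2q}$.*
2. *Let $X,Y$ be independent Gaussian $n\times s$ matrices with $s\le n$ and $b\le cs$. With probability at least $1-C\exp(-cs)$, we have $\|\bar X^TH\bar Y\|_F\ge\frac s2\|H\|_F$ for all $H\in\mathbb R^T$.*

*Proof.* We first omit the centering. Let $\mathcal M(H)=(XX^THYY^T)_T/s^2$, an operator on $\mathbb R^T$. Write $XX^T/s=I+X^\circ$ and $YY^T/s=I+Y^\circ$. The matrix of $\mathcal M-\mathrm{Id}$ has elements
$$X^\circ_{ii'}\delta_{jj'}+\delta_{ii'}Y^\circ_{jj'}+X^\circ_{ii'}Y^\circ_{jj'}.$$

Expand $\mathbb E\operatorname{tr}(\mathcal M-\mathrm{Id})^{2p}$ by Wick's formula. Subtracting the means only removes the pairings inside a single factor. So the result is a combination of sums, over $2p$-tuples from $T$, of products of Kronecker deltas. The coefficients are *nonnegative* and depend only on $s$ and $p$.

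Each such sum counts the homomorphisms into $T$ of a directed multigraph without isolated vertices. A component with $m\ge2$ vertices has at most $|T|b^{m-2}\le b^m$ homomorphisms. A component with one vertex has a loop, and so has none. But $b^m$ is the exact count for the full square $[b]^2$, where the operator is a Kronecker product. Therefore, with $X_b,Y_b$ Gaussian $b\times s$,
$$\mathbb E\|\mathcal M-\mathrm{Id}\|^{2p}\le b^2\,\mathbb E\big\|s^{-2}X_bX_b^T\otimes Y_bY_b^T-I\big\|^{2p}.$$
For $p=\lceil cs\rceil$, the right side is at most $(C\sqrt c)^{2p}$. So for small $c$, we have $\|\mathcal M-\mathrm{Id}\|\le1/4$ with the stated probability.

The same count applies to the semidefinite operator $H\mapsto(ZZ^THZZ^T)_T$. It bounds the $p$-th moment of the norm by $b^2\,\mathbb E\|Z_b\|^{4p}$. Taking $p=\lceil q\rceil$ gives part 1 for $A=I$.

Finally, for $H\in\mathbb R^T$ the vectors in (2.2) have norm at most $\sqrt b\,\|H\|_F/n$. By (G1), $\|X\|\le C\sqrt n$ and $\|X^Te\|\le C\sqrt{ns}$ with the stated probability, and likewise for $Y$. So centering changes $X^THY$ by at most $C\sqrt{bs}\,\|H\|_F$. This proves part 2. The same estimate in $L^{2q}$, with $r$ for $s$, completes part 1. ∎

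### 3.2 Noise on Small Blocks

Partition $[n]$ into at most $2n/r$ intervals of length at most $r$. A *block* is a product of two of these intervals.

**Definition 3.2.** A random $n\times n$ matrix $\xi$ is *$v$-dominated on $U$* if
$$\mathbb E\chi(\xi_U)\le\mathbb E\chi(vG_U)+vn^{-10}$$
for every convex 1-Lipschitz $\chi$ on $\mathbb R^U$. It is a *$v$-noise* if this holds for $U=T$ and for every block $U$.

We record three consequences.

- The sum of a $v$-dominated and a $v'$-dominated matrix is $(v+v')$-dominated, whatever their dependence. Indeed, use $\chi(\xi+\xi')\le\lambda\chi(\xi/\lambda)+(1-\lambda)\chi(\xi'/(1-\lambda))$ with $\lambda=v/(v+v')$.
- By (G3), a fixed linear map $\mathbb R^U\to\mathbb R^{U'}$ of norm at most $K$ takes $v$-dominated matrices to $Kv$-dominated ones.
- For each such $\chi$, with probability at least $1-2n^{-10}$,
$$\chi(\xi_U)\le\mathbb E\chi(vG_U)+Cv\sqrt{\ln n}.\tag{3.1}$$
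To see this, apply the definition to $(\chi-\mathbb E\chi(vG_U)-5v\sqrt{\ln n})_+$. Then use Gaussian concentration and Markov's inequality.

**Lemma 3.3.** *Let $Z$ be Gaussian with at most $r$ columns, and $A\in\{I,J\}$. Let $\Psi$ be a square matrix depending polynomially on $Z$, with $\|\Psi\|+\sqrt r\,\|\partial\Psi\|$ at most $\beta$ in $L^{2q}$. Then $AZ\Psi Z^TA$ minus its mean is a $C\beta\sqrt r$-noise.*

*Proof.* Call this centered matrix $\xi$. Its derivative in a unit direction $Z'$ is
$$AZ'\Psi Z^TA+AZ\Psi Z'^TA+AZ\,\partial\Psi[Z']\,Z^TA.$$
Restrict this to $U$, which is $T$ or a block. The first two terms have Frobenius norm at most $\|\Psi\|\max_V\|(AZ)[V]\|$, where $V$ runs over the row and column sections of $U$. By (G1), this maximum is at most $C\sqrt r$ in $L^{2q}$. The third term is at most $\|\partial\Psi\|$ times a factor bounded by $Cr$ in $L^{2q}$. This follows from Lemma 3.1 for $T$, and from (G1) for a block.

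So $\zeta=\frac\pi2\|\partial\xi_U\|$ satisfies $\|\zeta\|_{L^q}\le v/3$, with $v=C\beta\sqrt r$. The function $t\mapsto\mathbb E\chi(tG_U)$ is nondecreasing and $n$-Lipschitz on $t\geq0$. By (G2) and (G3),
$$\mathbb E\chi(\xi_U)\le\mathbb E\chi(\zeta G_U)\le\mathbb E\chi(vG_U)+n\,\mathbb E(\zeta-v)_+\le\mathbb E\chi(vG_U)+nv3^{-q}.\qquad∎$$

**Lemma 3.4.** *Each of the following holds with probability at least $1-n^{-7}$.*

1. *If $\xi$ is $v$-dominated on $T$, then $\sigma(\xi_T)\le Cv\sqrt{(b+\ln n)/r}$.*
2. *If $\xi$ is $v$-dominated on every block and $0<\theta<1$, there is a matrix $F$ with*
$$F_T=0,\qquad\sigma(F)\le\theta v,\qquad|(\xi-F)_{T^c}|_\infty\le Cv\sqrt{L+\ln(1/\theta)}.$$
*If $\theta r\le n^{0.9}$, we can take $F=0$.*

*Proof.* For part 1, use (3.1) with $\chi=\sqrt r\,\sigma/2$, together with (G4). For part 2 with $\theta r\le n^{0.9}$, use (3.1) with $\chi=|\cdot|_\infty$ on each block.

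In the remaining case $r>n^{0.9}$ and $\theta>n^{-0.1}$. On a block $U$ use
$$\chi(M)=\min\{\|F\|:F\in\mathbb R^{U\setminus T},\ |(M-F)_{U\setminus T}|_\infty\le tv\}.$$
This function is convex and 1-Lipschitz, and $\chi(vG_U)\le v\|\eta_t(G)_{U\setminus T}\|$. A matrix supported on a block has $\sigma(F)\le2\|F\|/\sqrt r$. Let $F$ be the sum of the minimizers over all blocks. By (2.3) and (3.1),
$$\sigma(F)\le Cv\,(n/r)^2\big(\sqrt{n/r}\,\exp(-t^2/4)+r^{-1/2}\ln n\big).$$
This is at most $\theta v$ for $t=C\sqrt{L+\ln(1/\theta)}$. ∎

### 3.3 Exact Interpolation

**Proposition 3.5.** *Let $r\ge C\ln n$ and $b\le cr$. Let $R$ be a fixed symmetric matrix and $Z$ be Gaussian $n\times r$. With probability at least $1-n^{-5}$, the map $H\mapsto\bar Z^TH\bar Z$ is one-to-one on $\mathbb R^T$, and there is a symmetric $\Psi$ with*
$$\|\Psi\|\le C\sigma(R)/\sqrt r,\qquad(\bar Z\Psi\bar Z^T-R)_T=0,\qquad|\bar Z\Psi\bar Z^T-R|_\infty\le C\sqrt L\,\sigma(R).$$

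*Proof.* We may ignore the symmetry of $\Psi$ and symmetrize at the end. From the columns of $Z$ take disjoint groups $X_\ell,Y_\ell$, for $\ell=0,1,\dots$, each with $s_\ell=\lfloor r/(4(\ell+1)^2)\rfloor$ columns.

Condition on $X_0,Y_0$ satisfying Lemma 3.1(2), and satisfying $\|\bar X_0[V]\|,\|\bar Y_0[V]\|\le C\sqrt r$ for each interval $V$ of the partition. The one-to-one claim follows. Moreover, $B\mapsto(\bar X_0B\bar Y_0^T)_T$ has a linear right inverse $\mathcal R$ of norm at most $C/r$.

Set $R_1=R$. At step $\ell\ge1$ we have a residual $R_\ell$ determined by the earlier groups, on which we condition. Write $\sigma_\ell=\sigma(R_\ell)$.

*Compensate for centering.* By (2.2), every $M$ satisfies
$$\|(JMJ-M)_T\|_F\le2\sqrt{b/n}\,\|M\|\le\|M\|/2.$$
A Neumann series gives $\tilde R\in R_\ell+\mathbb R^T$ with $(J\tilde RJ-R_\ell)_T=0$ and $\|\tilde R-R_\ell\|_F\le\|R_\ell\|$. So $\sigma(\tilde R)\le3\sigma_\ell$. By (2.2) again, $|J\tilde RJ-R_\ell|_\infty\le6\sigma_\ell$.

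*Approximate with fresh columns.* Put
$$B_\ell=X_\ell^T\tilde RY_\ell/s_\ell^2,\qquad \xi=\bar X_\ell B_\ell\bar Y_\ell^T-J\tilde RJ.$$
Then $\mathbb E\xi=0$. By (2.4) and Lemma 3.3, $\xi$ is a $v_\ell$-noise with $v_\ell=C\ell^4\sigma_\ell$.

*Cancel the noise on $T$.* Put $B_\ell'=\mathcal R(\xi_T)$ and $\xi'=\xi-\bar X_0B_\ell'\bar Y_0^T$, so that $\xi'_T=0$. By (G3), $\mathbb E\|\mathcal R(G_T)\|\le C/\sqrt r$. Hence (2.4) and (3.1) give, with probability at least $1-n^{-7}$,
$$\|B_\ell\|+\|B_\ell'\|\le Cv_\ell/\sqrt r.$$
On each block, $\bar X_0B_\ell'\bar Y_0^T$ is the image of $\xi_T$ under a fixed linear map of norm at most $C$. Thus $\xi'$ is $Cv_\ell$-dominated on every block.

*Pass on the large elements.* Apply Lemma 3.4(2) to $\xi'$ with $\theta=c\ell^{-4}2^{-\ell}$, and put $R_{\ell+1}=-F$. Then $\sigma_{\ell+1}\le\sigma_\ell/2$, and
$$\bar X_\ell B_\ell\bar Y_\ell^T-\bar X_0B_\ell'\bar Y_0^T=R_\ell-R_{\ell+1}+\Gamma_\ell,\qquad(\Gamma_\ell)_T=0,\quad|\Gamma_\ell|_\infty\le C\ell^4\sigma_\ell\sqrt{L+\ell}.$$

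The residual is zero after one step if $r\le n^{0.9}$, and after at most $\log_2n$ steps otherwise. So all groups used have $s_\ell\ge r/(C\ell^2)$, and the total failure probability is at most $n^{-5}$. Sum the last identity over $\ell$, and use $\sum_\ell\ell^52^{-\ell}<\infty$. ∎

To make $\Psi$ positive definite we add a multiple of the identity. Each half of the columns then cancels the disturbance caused by the other half.

**Theorem 3.6.** *Let $r\ge C\ln n$ and $b\le cr$. Let $R$ be fixed and symmetric, and let $\tau>0$ satisfy $\tau\ge\sigma(R)$. Let $Z$ be Gaussian $n\times r$. With probability at least $1-n^{-4}$, the map $H\mapsto\bar Z^TH\bar Z$ is one-to-one on $\mathbb R^T$, and there is $\Psi\succ0$ with*
$$(\bar Z\Psi\bar Z^T-R)_T=0,\qquad|(\bar Z\Psi\bar Z^T-R)_{ij}|\le C\tau\sqrt L\quad(i\ne j).$$

*Proof.* Split $Z=[Z_1\ Z_2]$ into halves with $r_1,r_2$ columns. Applied to a half, Proposition 3.5 gives a matrix of norm at most $C_1/\sqrt r$ times the value of $\sigma$ at the target. Put $\theta=1/(4C_1)$ and $\alpha=4C_1\tau/\sqrt r$.

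By Lemma 3.3, $\bar Z_a\bar Z_a^T-r_aJ$ is a $C\sqrt r$-noise. Also $\sigma((ee^T)_T)\le2b/\sqrt r$. For suitable constants in the hypotheses, both parts of Lemma 3.4 therefore give symmetric matrices $F_a,\Gamma_a$, depending only on $Z_a$, with
$$\bar Z_a\bar Z_a^T=r_aI+F_a+\Gamma_a,\qquad\sigma(F_a)\le\theta\sqrt r,\quad(\Gamma_a)_T=0,\quad|\Gamma_a|_\infty\le C\sqrt{rL}.$$

Apply Proposition 3.5 to $Z_1$ with target $R-\alpha F_2$, and to $Z_2$ with target $-\alpha F_1$. Each target is independent of the half that interpolates it. The resulting $\Psi_1,\Psi_2$ have norm at most $\alpha/2$. Take $\Psi=\alpha I+\operatorname{blkdiag}(\Psi_1,\Psi_2)$. ∎

We now choose a matrix $R$ for a random pattern. If $k\le n^{1/3}$, then $T$ is a matching whp, and we take $R=S$. Otherwise put $\rho=k/\binom n2$, assumed at most $1/4$, and $R=(S-\rho S_0)/(1-\rho)$. Our sampling is independent sampling at rate $\rho$, conditioned on an event of probability at least $n^{-2}$. So by (G4), whp
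$$R_T=S,\qquad |R-S|_\infty\le2\rho,\qquad\|R-S\|_F^2\le C\rho k,\qquad\|R\|^2\le C(k/n+\ln n).\tag{3.2}$$
Hence *random patterns are diffuse whp* when $k/\ln n\to\infty$ and $k=o(n^2)$. Note also that if $R_T=S$, each row of $T$ has at most $\|R\|^2$ elements.

**Corollary 3.7.** *For a random pattern with $r\ge C\ln n$ and $k\le cr^2/L$, the program (2.1) succeeds whp.*

*Proof.* For small $c$ and large $C$, the matrix $R$ above makes $\sqrt L\,\sigma(R)$, $b/r$ and $|R-S|_\infty$ as small as we wish. Theorem 3.6 gives a strict certificate. ∎

## 4 Success Above the Threshold

### 4.1 Few Errors

**Proposition 4.1.** *Let $T$ be a matching with $k=O(\ln n)$. If $\mathcal I(r,k)\ge(1+\epsilon)\Lambda$, then (2.1) succeeds whp.*

*Proof.* Here $\Lambda\sim2\ln n$. By (2.6), we may discard columns and assume $r\asymp\ln n$. Let $Z$ be Gaussian $n\times r$, and let $V$ be the set of $2k$ corrupted rows. For the $a$-th corrupted pair $\{i,j\}$ put $x_a=z_i$ and $y_a=S_{ij}z_j$.

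We first find $\Phi$, depending only on $Z[V]$, and numbers $\mu,\iota$ with $(2+\epsilon)\ln n\le\iota\le\mu=O(r)$. Whp they will satisfy $0\preceq\Phi\prec I$ and
$$\begin{aligned}
z_i^T\Phi z_j&=\mu S_{ij}+O(r^{0.8})&&(i\neq j\text{ in }V),\\
\|\Phi z_i\|^2&\le2\mu-\iota+o(r)&&(i\in V),\\
-\tfrac12\ln\det(I-\Phi^2)&\le\mu-\iota+o(r).
\end{aligned}\tag{4.1}$$

*Case 1: $k\ge r^{3/4}$.* Take $\Phi=h'(\Sigma)$, $\mu=\mathbb E\operatorname{tr}\Phi\Sigma$ and $\iota=\mathcal I(r,k)$. A 1-Lipschitz function acts on symmetric matrices as a 1-Lipschitz map in the Frobenius norm. So $\|\partial\Phi\|\le\|\partial\Sigma\|\le C\|Z[V]\|/k$, which is $O(r^{-1/4})$ in every fixed $L^p$.

By (G2), the quantities $z_i^T\Phi z_j$, $\|\Phi z_i\|^2$ and $\operatorname{tr}h(\Sigma)$ fluctuate by $O(r^{3/4})$ in every fixed $L^p$. There are $O(r^2)$ of them, so whp all lie within $r^{0.8}$ of their means. Exchangeability gives $\mathbb E\,x_a^T\Phi y_a=\mu$. Elements joining different pairs have mean zero, since $\Phi$ is unchanged when $(x_a,y_a)$ changes sign. This proves the first line of (4.1). The third follows because its left side equals $\operatorname{tr}\Phi\Sigma-\operatorname{tr}h(\Sigma)$.

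For the second line, (2.7) and symmetry give
$$\mathbb E\|\Phi x_a\|^2=\mathbb E\|\Phi y_a\|^2=\mathbb E\operatorname{tr}\Phi^2\Sigma+\mathbb E\|\Phi v_a\|^2.$$
The function $g=(h')^2$ is nondecreasing and $C^1$, so its matrix derivative is a semidefinite operator. Put $K_j=e_jv_a^T+v_ae_j^T$, where the $e_j$ are the unit vectors of $\mathbb R^r$. Gaussian integration by parts gives
$$\mathbb E\,v_a^Tg(\Sigma)v_a=\mathbb E\operatorname{tr}g(\Sigma)-\frac1{4k}\sum_j\mathbb E\langle K_j,\partial g(\Sigma)[K_j]\rangle\le\mathbb E\operatorname{tr}\Phi^2.$$
The last inequality of (2.5) now gives $\mathbb E\|\Phi z_i\|^2\le2\mu-\iota$.

*Case 2: $k<r^{3/4}$.* Fix $\varphi<1$ close to one. Take $\Phi=\frac\varphi r\sum_au_au_a^T$ and $\mu=\iota=\varphi(r+1)/2$. Then $\iota\geq\varphi\,\mathcal I(r,k)$ and $\mathbb E\,x_a^T\Phi y_a=\mu$. The concentration argument of Case 1 applies. Whp $\|\Phi\|\le\varphi+o(1)$, so the logarithm of the determinant is $O(k)=o(r)$. Finally, $\|\Phi z_i\|^2\le z_i^T\Phi z_i$, which has mean $\mu+O(k)$. So (4.1) holds.

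*The other elements.* Condition on $Z[V]$. For distinct $i,j\notin V$,
$$\mathbb P(|z_i^T\Phi z_j|>t)\le2\exp(-t)\det(I-\Phi^2)^{-1/2}\le2\exp(\mu-t-\iota+o(r)).$$
For $i\in V$ and $j\notin V$, the element is normal with variance at most $2\mu-\iota+o(r)\le(1+o(1))\mu^2/\iota$. There are at most $n^2$ pairs of the first kind and $n^{1+o(1)}$ of the second. Hence, for some fixed $\gamma>0$, whp every off-diagonal element outside $T$ has absolute value at most $(1-\gamma)\mu$.

*Exactness.* Whp $\max_i\|z_i\|^2=O(r)$ and $\|Z^Te\|/n\le n^{-1/3}$. Replace $Z$ by $\bar Z$ and $\Phi$ by $\Phi+\delta I$, with $\delta>0$ a small constant. The bound outside $T$ becomes $(1-\gamma/2)\mu$. The defect $Q=\mu S-(\bar Z(\Phi+\delta I)\bar Z^T)_T$ has $|Q|_\infty=O(r^{0.8})$.

Let $X,Y$ be disjoint groups of $s=\lfloor r/2\rfloor$ columns. Solve
$$(\bar X\bar X^TH\bar Y\bar Y^T)_T/s^2=Q,\qquad H\in\mathbb R^T.$$
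By Lemma 3.1(2), the matrix of this system is $\succeq\frac14 I$, so $|H|_1\le8k|Q|_\infty$. As $T$ is a matching, whp its off-diagonal elements are at most $r^{-0.95}$ in absolute value. Hence $\|H\|=|H|_\infty=O(r^{0.85})$, and $B=\bar X^TH\bar Y/s^2$ has norm $o(1)$.

Add $B/2$ and $B^T/2$ to the corresponding off-diagonal blocks of $\Phi+\delta I$, and divide by $\mu$. The result is a strict certificate in $\bar Z$. ∎

### 4.2 Many Errors

The certificate will be close to a multiple of the positive part of $Z^TRZ$. The next two lemmas give its mean and control its large elements. Let $\omega$ be the semicircle law on $[-2,2]$. Part 1 below is a weighted form of a theorem of Bai and Yin [3].

**Lemma 4.2.** *Let $r\to\infty$, and let $R$ be hollow and symmetric with $r\|R\|^2=o(\|R\|_F^2)$. Let $Z$ be Gaussian $n\times r$ and $W=Z^TRZ/(\sqrt r\,\|R\|_F)$. For every fixed polynomial $f$:*

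1. *$\frac1r\operatorname{tr}f(W)\to\int f\,d\omega$ in probability.*
2. *There is $R'$ with $\sigma(R')=o(\sigma(R))$ such that*
$$\mathbb E\,Zf(W)Z^T=\big(\mathbb E\operatorname{tr}f(W)\big)I+\frac{r^{3/2}}{\|R\|_F}\Big(R\int xf\,d\omega+R'\Big).$$

*Proof.* In an eigenbasis of $R$, we have $W=\sum_a\lambda_ag_ag_a^T$ with independent standard normal vectors $g_a$. Here $\sum\lambda_a=0$, $\sum\lambda_a^2=1/r$ and $\max|\lambda_a|=o(1/r)$. Put $t_m=\operatorname{tr}(W^m)/r$ and $t_{m,a}=g_a^TW^mg_a/r$. By (2.4) and (G2), these are bounded in $L^2$, and $\operatorname{Var}t_m\to0$. Integration by parts gives
$$\mathbb Et_{m,a}=\mathbb Et_m+r\lambda_a\sum_{i+j=m-1}\mathbb E\big[t_it_{j,a}+t_{m-1,a}/r\big].$$
So $\mathbb Et_{m,a}=\mathbb Et_m+o(1)$. Substituting this back gives, uniformly in $a$,
$$\mathbb Et_{m,a}=\mathbb Et_m+r\lambda_a\Big(\sum_{i+j=m-1}\mathbb Et_i\,\mathbb Et_j+o(1)\Big).$$
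Multiply by $\lambda_a$ and sum over $a$. We get $\mathbb Et_{m+1}=\sum_{i+j=m-1}\mathbb Et_i\,\mathbb Et_j+o(1)$, the recursion for the moments of $\omega$. This proves part 1.

The bracket above is therefore $\int x^{m+1}d\omega+o(1)$. This gives the diagonal elements in part 2, in the eigenbasis. The other elements vanish by the symmetry $g_a\mapsto-g_a$. ∎

**Lemma 4.3.** *Let $\ln n\ll r\ll n$ and fix $\gamma>0$. Let $\Psi$ be a fixed symmetric matrix of order $r$, with $\|\Psi\|_F\le v$ and $\|\Psi\|=O(v/\sqrt r)$. Let $Z$ be Gaussian with at most $n$ rows. Whp there is $F$ with $F_T=0$, $\sigma(F)=o(v)$, and*
$$|(Z\Psi Z^T-F)_{ij}|\le2(1+\gamma)^2v\sqrt L\qquad(i\ne j,\ (i,j)\notin T).$$

*Proof.* Scale so that $(1+\gamma)v=1$. Put $t=2(1+\gamma)\sqrt L$ and $p=\exp(-t^2/2)$, so that $p\leq(r/n)^{2+\gamma}$. Divide the rows into $O(n/r)$ groups $V$ of at most $\delta r$ rows. For a small constant $\delta$, (G1) shows that whp $\|Z[V]\Psi\|\le1$ for all groups. Let $U$ be the set of off-diagonal positions outside $T$.

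*Case 1: $r\le n^{0.6}$.* Take $F=\eta_t(Z\Psi Z^T)_U$. Given $z_i$ with $\|\Psi z_i\|\le1$, the elements in row $i$ of $F$ are independent. Each has second moment at most $p$, and is nonzero with probability at most $p$. So whp $\|F\|_F=o(r)$.

If $r\le\ln^4n$, then $n^2p\to0$ and $F=0$ whp. Otherwise, whp each row has at most $C(np+\ln n)\le Cr^{1/3}$ nonzeros, each of size at most $C\sqrt{\ln n}\le Cr^{1/8}$. So $\|F\|\le Cr^{11/24}=o(\sqrt r)$.

*Case 2: $r>n^{0.6}$.* We treat the part $U_+$ of $U$ above the diagonal, and then reflect. Fix a group $V$. Put $A_j=Z[V\cap[j-1]]\Psi$ if this matrix has norm at most one, and $A_j=0$ otherwise. With new independent standard normal vectors $w_j$, set
$$g_j=A_jz_j+(I-A_jA_j^T)^{1/2}w_j.$$
Given the $z_i,w_i$ with $i<j$, the vector $g_j$ is standard normal. Hence the array $g=(g_{ij})_{i\in V,\,i<j}$ has independent standard normal elements. Also $\mathbb E[g_j\mid Z]=A_jz_j$.

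Put $F[V]=\mathbb E[\eta_t(g)_{U_+}\mid Z]$. When $\|Z[V]\Psi\|\le1$, this differs from $Z\Psi Z^T$ by at most $t$ at the positions of $U_+$ in these rows. By Jensen's inequality and (2.3),
$$\mathbb E\|F\|_F^2\le n^2p=o(r^2),\qquad\mathbb E\|F\|^2\le\sum_V\mathbb E\|F[V]\|^2\le C\,\frac nr\,(np+\ln^2n)=o(r).\qquad∎$$

*Proof of success in Theorem 2.5.* Reserve $\lfloor\epsilon r_*/3\rfloor$ columns for the last step. Let $Z$ consist of $\lceil(1+\epsilon/2)r_*\rceil$ other columns, and let $r$ now denote this number. Then
$$\ln n\ll r\ll n,\qquad 2L\sim\Lambda,\qquad b=o(r),\qquad r\|R\|^2=o(\|R\|_F^2).$$
Put $v=\|R\|_F/r$. Then $\sigma(R)\sim v$ and $8Lv^2\to(1+\epsilon/2)^{-2}$.

*Step 1: the approximate certificate.* The function $f=2x_+$ has $\int xf\,d\omega=1$ and $\int f^2d\omega=2$. Approximate it by the square of a polynomial plus a small constant, and rescale. This gives a polynomial $f>0$ on $\mathbb R$ with $\int xf\,d\omega=1$ and $\int f^2d\omega$ as close to 2 as we wish. Set
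$$\Psi=\frac v{\sqrt r}f(W)\succ0,\qquad\Omega=Z\Psi Z^T.$$
By Lemma 4.2(1), we can fix $f$ and $\gamma>0$ so that whp
$$2\sqrt L\,\|\Psi\|_F\le1-5\gamma.\tag{4.2}$$
By (2.4), $\|\Psi\|+\sqrt r\,\|\partial\Psi\|$ is $O(v/\sqrt r)$ in $L^{2q}$. Constants may now depend on $f$.

Call a random matrix *$t$-small* if whp it equals $F+\Gamma$, where $\sigma(F)=o(v)$, $\Gamma_T=0$, and $|\Gamma_{ij}|\le t+o(1)$ for all $i\ne j$. We show that $J\Omega J-R$ is $(1-\gamma)$-small.

*Step 2: centering, the mean, and the noise on $T$.* Whp $\|\Omega e\|/n\le\|Z\|\|\Psi\|\|Z^Te\|/n=O(v)$. Since $v\to0$ and $b=o(r)$, (2.2) shows that $J\Omega J-\Omega$ is $0$-small. By Lemma 4.2(2), $\mathbb E\Omega-R$ is $0$-small. By Lemma 3.3, $\xi=\Omega-\mathbb E\Omega$ is a $Cv$-noise. So $\xi_T$ is $0$-small by Lemma 3.4(1).

*Step 3: the noise outside $T$.* Let $K$ be a large constant. Each row of $R$ has squared norm $o(\|R\|_F^2)$. So we can split the rows into $K$ parts, each carrying at most $2\|R\|_F^2/K$ of the squared norm.

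Let $V$ be the union of two parts, possibly equal. Obtain $R^V$ from $R$ by zeroing the rows and columns in $V$. Define $\Psi^V$ like $\Psi$, with $Z^TR^VZ$ in place of $Z^TRZ$ and the same normalizations. Then $\Psi^V$ is independent of $Z[V]$.

The matrix $R-R^V$ is hollow, and $\sigma(R-R^V)\le Cv/\sqrt K$. Apply (2.4) and telescope each monomial of $f$. This gives
$$\big\|\,\|\Psi-\Psi^V\|+\sqrt r\,\|\partial(\Psi-\Psi^V)\|\,\big\|_{L^{2q}}\le Cv/\sqrt{Kr}.\tag{4.3}$$
Let $\xi^V$ be $Z(\Psi-\Psi^V)Z^T$ minus its mean. For distinct $i,j\in V$ we have $\mathbb E\,z_i^T\Psi^Vz_j=0$, and so
$$\xi_{ij}=z_i^T\Psi^Vz_j+\xi^V_{ij}.$$

For large $K$, (4.2) and (4.3) give $2\sqrt L\,\|\Psi^V\|_F\le1-4\gamma$ and $\|\Psi^V\|=O(v/\sqrt r)$ whp. Apply Lemma 4.3, conditionally on the rows outside $V$. The first term, restricted to $(V\times V)\setminus T$, is $(1-2\gamma)$-small.

By (4.3) and Lemma 3.3, $\xi^V$ is a $Cv/\sqrt K$-noise. Lemma 3.4(2), with $\theta=r/n$, shows that $\xi^V_{T^c}$ is $\gamma$-small for large $K$.

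Restriction to a product of two parts does not increase $\sigma$. Summing over the $K^2$ products shows that $\xi_{T^c}$ is $(1-\gamma)$-small.

*Step 4: exactness.* We now have $\bar Z\Psi\bar Z^T=R+F+\Gamma$ as claimed, and we may symmetrize $F$ and $\Gamma$. Apply Theorem 3.6 to the reserved columns, with target $-F$ and $\tau=o(v)$. Its error bound is $o(v\sqrt L)=o(1)$. Let $\Psi'\succ0$ be the result. Since $R_T=S$ and $|R-S|_\infty\to0$, the matrix $\operatorname{blkdiag}(\Psi,\Psi')$ is a strict certificate. ∎

## 5 Failure Below the Threshold

### 5.1 A Single Error

**Proposition 5.1.** *If $S\ne0$ and $r\le(4-\epsilon)\ln n$, then (2.1) fails whp.*

*Proof.* Let $Z$ be Gaussian with $s=\lfloor(4-\epsilon)\ln n\rfloor+1$ columns. Suppose $\Psi$ is a certificate in $Z$, and say $S_{12}\ne0$. Whp
$$4=4S_{12}z_1^T\Psi z_2\le\|\Psi\|\,\|z_1+S_{12}z_2\|^2=(2+o(1))s\|\Psi\|.$$

Fix a small $\gamma>0$ and put $m=\lceil n^\gamma\rceil$. For a fixed unit vector $u$, the number of rows with $z_i^Tu\ge(1-\gamma)\sqrt{2\ln n}$ is binomial with mean at least $2m$. It is below $m$ with probability at most $\exp(-m/4)$. Whp all $\|z_i\|^2\le C\ln n$, and a net of constant mesh on the sphere has $n^{O(1)}$ points. So whp *every* unit vector $u$ has $m$ rows with $z_i^Tu\ge(1-2\gamma)\sqrt{2\ln n}$.

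Take $u$ to be a top eigenvector of $\Psi$, and sum over its $m$ rows. Since $\Psi\succeq\|\Psi\|uu^T$,
$$m^2\ge\sum_{i\ne j}z_i^T\Psi z_j\ge\|\Psi\|\big(2(1-2\gamma)^2m^2-Cm\big)\ln n.$$
The two displays give $s\ge(4(1-2\gamma)^2-o(1))\ln n$. This is false for small $\gamma$. ∎

### 5.2 Many Errors

The next lemma bounds a certificate using only the clean elements.

**Lemma 5.2.** *Let $L\to\infty$ and fix $\epsilon>0$. Let $\Theta\succeq0$ be a fixed matrix of order $r$, with $\|\Theta\|=O(1)$ and $\operatorname{tr}h(\Theta)\le(2-\epsilon)L$. Let $Z$ be Gaussian with $r$ columns and at least $n/L$ rows. Whp every symmetric $\Psi$ with $|z_i^T\Psi z_j|\le1$ for all $i\ne j$ satisfies $\langle\Theta,\Psi\rangle<1$.*

*Proof.* By (2.5), $h((1+\gamma)w)\le(1+\gamma)^2h(w)$. So we can fix $\gamma>0$ such that $\Theta'=(1+\gamma)\Theta$ has $\iota:=\operatorname{tr}h(\Theta')\le(2-\epsilon/2)L$. Put $\Phi=h'(\Theta')$. Then $\|\Phi\|_F^2\le2\iota$, and $\|\Phi\|$ is bounded away from one.

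Let $\nu$ be the law on pairs $(x,y)$ whose density, relative to the standard normal law, is
$$\ell(x,y)=\det(I-\Phi^2)^{1/2}\exp(x^T\Phi y).$$
It is normal with bounded covariance, and $\mathbb E_\nu xy^T=\Theta'$. Given $x$, the vector $y$ has law $N(\Phi x,I)$. Both marginals have density $\ell_1(x)=\det(I-\Phi^2)^{1/2}\exp(\|\Phi x\|^2/2)$.

Under $\nu$, the mean of $\ln\ell$ is $\iota$ and the mean of $\ln\ell_1$ is at most $\iota/2$. Both have variance $O(L)$. So $\nu(\mathcal A)\to1$, where
$$\mathcal A=\big\{\ln\ell(x,y)\le\iota+L^{2/3},\ \ \max\{\ln\ell_1(x),\ln\ell_1(y)\}\le\iota/2+L^{2/3}\big\}.$$

Take two disjoint sets of $m=\lfloor n/(2L)\rfloor$ rows of $Z$. Call them $X,Y$, with rows $x_i^T,y_j^T$. Average the kernel
$$\kappa(x,y)=\ell(x,y)1_{\mathcal A}\,(1,xy^T)\in\mathbb R\oplus\mathbb R^{r\times r}$$
over the $m^2$ pairs $(x_i,y_j)$. Its mean squared deviation is at most
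$$\frac{\mathbb E\|\kappa\|^2}{m^2}+\frac{2\,\mathbb E_x\|\mathbb E_y\kappa\|^2}{m}\le C\exp(\iota+L^{2/3})\frac{r^2}{m^2}+C\exp(\iota/2+L^{2/3})\frac{rL}m\to0.$$
Here we used $\|\mathbb E_\nu[y1_{\mathcal A}\mid x]\|\le\|\Phi x\|+1$ and $r/m\le CL\exp(-L)$.

Whp $X^TX$ and $Y^TY$ are both $\succeq\frac m2I$. So every $\Psi$ as in the statement has $\|\Psi\|_F\le2\|X\Psi Y^T\|_F/m\le2$. Average the inequalities $x_i^T\Psi y_j\le1$ with the weights $\ell1_{\mathcal A}$. Uniformly in $\Psi$, we obtain
$$\mathbb E_\nu[x^T\Psi y\,1_{\mathcal A}]\le1+o(1).$$
Since $\operatorname{Var}_\nu(x^T\Psi y)=O(1)$, the left side is $\nu(\mathcal A)\langle\Theta',\Psi\rangle+o(1)$. Hence $\langle\Theta,\Psi\rangle\le(1+\gamma)^{-1}+o(1)$. ∎

*Proof of failure in Theorem 2.5.* Let $Z$ be Gaussian with $\lfloor(1-\epsilon)r_*\rfloor+1$ columns, and let $r$ now denote this number. Then $2L\sim\Lambda$ and $r\|R\|^2=o(k)$.

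Let $V$ index the $\lceil n/L\rceil$ rows of $R$ of least norm. Zero these rows and columns in $R$ and $S$, to get $R^V$ and $S^V$. Then $\|R-R^V\|_F^2=o(k)$. So $S^V$ has $k'\sim k$ pairs, and $\|R^V-S^V\|_F^2=o(k)$. Put
$$\Theta=(Z^TS^VZ)_+/(2k'),$$
which is independent of $Z[V]$.

For hollow symmetric $M$ we have $\mathbb E\|Z^TMZ\|_F^2=r(r+1)\|M\|_F^2$. Use this for $S^V-R^V$, and use Lemma 4.2(1) for $R^V$. As $\int x_+^2d\omega=1/2$, whp
$$\operatorname{tr}h(\Theta)\le\tfrac12\|\Theta\|_F^2=(1+o(1))\frac{r^2}{8k}\le(2-\epsilon)L.$$
Each row of $S^V$ has at most $\|R\|^2$ nonzeros, so $\|S^V\|=o(k/r)$. By (2.4), whp $\|\Theta\|=o(1)$.

Any certificate satisfies $\langle\Theta,\Psi\rangle\ge\langle S^V,Z\Psi Z^T\rangle/(2k')=1$. By Lemma 5.2, applied to $Z[V]$, whp there is none. ∎

### 5.3 Proof of Theorem 2.3

By passing to subsequences, we may assume that $k/\ln n\to\infty$ or that $k=O(\ln n)$.

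Suppose $k/\ln n\to\infty$. By Section 3.3, the pattern is diffuse whp. Since $r_*=o(k)$, Lemma 2.8 gives $\mathcal I(\lfloor tr_*\rfloor,k)\sim t^2\Lambda$ for each fixed $t>0$. Both claims follow from Theorem 2.5 and the monotonicity of $\mathcal I$.

Suppose $k=O(\ln n)$. Then $T$ is a matching whp, and part 1 is Proposition 4.1. For part 2, Proposition 5.1 lets us assume $r>(4-\epsilon)\ln n$. Then (2.6) and $\mathcal I\le(1-\epsilon)\Lambda$ force $k\asymp r\asymp\ln n$.

Let $Z$ be Gaussian $n\times(r+1)$, and put $\Theta=(Z^TSZ)_+/(2k)$. Whp $\|\Theta\|=O(1)$. By interlacing and the concentration in Case 1 of Proposition 4.1, whp
$$\operatorname{tr}h(\Theta)\le\mathcal I(r,k)+o(r)\le(2-\epsilon)L.$$
Any certificate has $\langle\Theta,\Psi\rangle\ge1$. By Lemma 5.2, applied to the $n-2k$ clean rows, whp there is none.

The two explicit thresholds follow from Lemma 2.8. ∎

## 6 Conclusion

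The $\ell_1$ nearest EDM corrects errors exactly, without knowledge of the embedding dimension and without tuning parameters. For Gaussian points and $k=o(n^2)$ randomly placed errors, the boundary between success and failure is $\mathcal I(n-1-d,k)=\ln(n^2/k)$. In particular, one semidefinite program solves the single element problem of [1] up to embedding dimension $n-(4+o(1))\ln n$, and not beyond.

When $k$ is proportional to $n^2$, Corollary 3.7 gives success for every $d\le(1-\delta)n$, provided the fraction of errors is below a constant depending on $\delta$. We have not determined the sharp constant in that range. Our results also require a uniformly distributed Gale space, and error positions and signs chosen independently of the points.

## References

[1] A. Alfakih, W. L. Jung, H. Wolkowicz, T. Xu, *Single element error correction in a Euclidean distance matrix*, arXiv:2406.15969.

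[2] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).

[3] Z. D. Bai, Y. Q. Yin, *Convergence to the semicircle law*, Ann. Probab. 16 (1988).

[4] A. S. Bandeira, R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. 44 (2016).

[5] M. Bentert, F. V. Fomin, P. A. Golovach, M. S. Ramanujan, S. Saurabh, *When distances lie: Euclidean embeddings in the presence of outliers and distance violations*, arXiv:2503.19093.

[6] P. Biswas, Y. Ye, *Semidefinite programming for ad hoc wireless sensor network localization*, Proc. IPSN, 2004.

[7] E. J. Candès, X. Li, Y. Ma, J. Wright, *Robust principal component analysis?*, J. ACM 58 (2011).

[8] L. Cayton, S. Dasgupta, *Robust Euclidean embedding*, Proc. ICML, 2006.

[9] R. Connelly, *Rigidity and energy*, Invent. Math. 66 (1982).

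[10] G. Dasarathy, P. Shah, B. N. Bhaskar, R. Nowak, *Sketching sparse matrices*, arXiv:1303.6544.

[11] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu, *Sharp phase transition for ellipsoid fitting*, arXiv:2608.12415.

[12] T. Deng, T. Wang, *Robust multi-dimensional scaling via accelerated alternating projections*, arXiv:2501.02208.

[13] D. L. Donoho, J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. 22 (2009).

[14] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory 57 (2011).

[15] P. Hand, *PhaseLift is robust to a constant fraction of arbitrary errors*, arXiv:1502.04241.

[16] F. Koehler, Y. Sohn, *Universality and sharp thresholds for ellipsoid fitting*, arXiv:2608.27372.

[17] C. Kundu, A. Tasissa, H. Cai, *A dual basis approach for structured robust Euclidean distance geometry*, arXiv:2505.18414.

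[18] M. B. McCoy, J. A. Tropp, *Sharp recovery bounds for convex demixing, with applications*, arXiv:1205.1580.

[19] T. Misiakiewicz, G. G. Wen, *The sharp SAT/UNSAT phase transition in random ellipsoid fitting*, arXiv:2608.10184.

[20] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, Springer, 1986.

[21] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, A. S. Willsky, *Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting*, arXiv:1204.1220.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
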